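# Optimal Poisoning Attacks and Defenses for Locally Differentially Private Range Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Range queries are a central application of Local Differential Privacy (LDP), and recent attacks show that a few fake users can greatly inflate the answers of existing protocols. It has remained unclear how much of this damage a better protocol could prevent. We determine the minimax error of $k$-dimensional LDP range queries under poisoning, up to factors depending only on $k$. The result covers every number of users $n$, fake fraction $\rho\le1/2$, domain size $c\ge3$, number of attributes, and privacy budget $\epsilon\le1$, with and without interaction. For $k$ attributes and one round, the error is

$$\min\left\{1,\ \frac{\rho+n^{-1/2}}{\epsilon}\left(1+\frac{\log c}{\log(2+n\rho^2)}\right)^{k}\right\}.$$

**The geometry of ranges therefore amplifies poisoning in every protocol, whatever its post-processing, unless the population is large enough.** The lower bounds come from an attack that no detector can reliably notice. The matching protocols use one bit per user and do not know $\rho$, so they are also optimal when nobody attacks. Removing the amplification takes $c^{\Omega(1)}$ users in one round, while interaction reduces the dependence on $c$ to $\log c$.

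## 1 Introduction

Under Local Differential Privacy (LDP), users randomize their records before sending them to an untrusted server. Range query protocols [1, 2, 3] let the server estimate the fraction of records in any box, such as a region of a map or a band of prices.

Liao et al. [4] recently attacked these protocols with fake users. They measure an attack by its *efficiency*, the increase in a target answer divided by the fraction of fake users, and they observe efficiencies of 5 to 10. They trace much of this amplification to the normalization step Norm-Sub. They also find that their detectors can be evaded, and that an existing recovery method harms accuracy when there is no attack. They leave open the design of protocols that balance utility and security.

We determine the best possible balance. This requires overcoming three difficulties:

- An attack must work against every estimator and detector, even when the server assigns all hash functions and questions users repeatedly.
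- A defense must limit the influence of fake users without knowing how many there are, and without losing accuracy when there are none.
- The two bounds must agree in their logarithmic factors, because those factors are the entire amplification.

Our contributions are as follows:

- We give an undetectable attack on all LDP range query protocols. Its strength is governed by the growth in $p$ of the $p$-norm of the Hilbert transform.
- We give a one-round protocol and an interactive protocol that match the attack for all $\rho$ simultaneously. This determines both minimax rates (Theorem 1).
- We prove that one-round protocols which assign users only to a few layers or grids cannot be made optimal by any server-side defense.
- We give a consistency step that preserves the optimal robustness, for all queries at once, when poisoning dominates the noise.

## 2 Related Work

**LDP on Range Query Estimation.** Known designs include trees and wavelets [1], the adaptive tree AHEAD [2], and the grid method HDG [3]. Edmonds et al. [5] characterize one-round linear queries by factorization norms and obtain lower bounds for thresholds. Liu et al. [6] determine the integrated squared error of estimating a smooth distribution function, allowing full interaction. Aamand et al. [7] estimate a quantile by noisy binary search. These results assume honest users.

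**Data Poisoning Attack.** Cao et al. [8] and Cheu et al. [9] initiated the systematic study of LDP poisoning; see [10] for a survey. The closest theoretical work is [9]. It shows that estimating the mean of a bit costs $\Theta((\rho+n^{-1/2})/\epsilon)$, and it gives nearly tight bounds for several vector problems. For ranges, this yields a poisoning lower bound of $\Omega(\rho/\epsilon)$ with no dependence on $c$. The optimality results of [4] concern attacks on two particular protocols. We know of no earlier tight bound for range queries under poisoning, even in one dimension.

**Defense to Data Poisoning Attack.** Assigning each user one random query limits poisoning to $O(\rho/\epsilon)$ [9], but for ranges the noise then grows polynomially in $c$. Li et al. [11] observe experimentally that server-assigned hash functions improve robustness. Our results quantify the benefit of server assignment.

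**Techniques We Borrow.** The Hilbert kernel is a classical witness for norms of triangular matrices [12]. That use involves its 2-norm, whereas we need all its $p$-norms. Our attack combines clipped likelihood ratios, as in Huber [13], with a Gundy-type martingale truncation [14] and the standard product form of transcripts. Trading fanout against depth is familiar from partial-sum data structures [15]. We also use Lepski's adaptation method [16], multiplicative weights [17], and augmented indexing [18].

## 3 Background

Throughout, $0<\epsilon\le1$, $c\ge3$, and $[c]=\{0,\dots,c-1\}$. We write $\log$ for the binary logarithm and measure KL divergence in nats. Constants in $\lesssim,\gtrsim,\asymp$ depend only on $k$, and in Section 5 also on a tolerance $\delta$.

### 3.1 Local Differential Privacy

There are $n$ users, and genuine users hold independent records from an unknown distribution $P$ on $[c]^d$. A protocol is a bounded sequence of steps, each with finitely many outcomes. Based on the history and its coins, the server issues *instructions*. An instruction names a user and a randomizer $R(y\mid x)$, which that user applies to produce a report.

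The transcript $z$ contains the server's coins and all instructions and reports. Let $W_i(z,x)$ be the product of the probabilities of user $i$'s reports in $z$ when its record is $x$.

**Definition 1 (LDP).** A protocol is $\epsilon$-LDP if $W_i(z,x)\le e^\epsilon W_i(z,x')$ for all $i,x,x'$ and every partial or complete transcript $z$ that can occur.

All protocols below are $\epsilon$-LDP. A *one-round* protocol issues one instruction per user before receiving any report. An *interactive* protocol is unrestricted and may revisit users.

Put $W_i(z,P)=\sum_xP(x)W_i(z,x)$. With no attack, the transcript has law

$$\mathsf H_P(z)=W_0(z)\prod_{i=1}^nW_i(z,P),\tag{1}$$

where $W_0$ collects the probabilities of the server's moves.

### 3.2 Range Query

A query $q$ specifies a set $S$ of $k\le d$ attributes and a range $[u_a,u'_a)\subseteq[c]$ for each $a\in S$. Its value $q(P)$ is the probability that a record lies in all these ranges. We extend $q$ linearly to signed measures. After the collection ends, the server must be able to compute a response $\hat q$ to any query from the transcript. We write $K=\binom dk$.

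### 3.3 The Discrete Hilbert Transform

We use the following sharp form of M. Riesz's theorem.

**Fact (Bañuelos and Kwaśnicki [19]).** For $p\ge2$, convolution with $u\mapsto\mathbb 1[u\ne0]/u$ has norm $\pi\cot(\pi/(2p))\le2p$ on $\ell^p(\mathbb Z)$.

Since the kernel is real, the norm is the same on real and complex sequences.

## 4 Threat Model

**Attack Knowledge and Capability.** The attacker controls at most $\rho n$ of the $n$ users, where $0\le\rho\le1/2$. This set may be random, but it is independent of the records and the server's coins. These are the public-string-oblivious corruptions of [9]. They model accounts that are registered before the collection starts.

The attacker knows the protocol, $P$, and the target query. It sees the transcript as it develops, but not the genuine users' records. Fake users coordinate and send arbitrary reports. A missing or malformed report is replaced by a default.

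**Attack Goal.** The attacker wants to distort the target response. The error of a protocol is

$$\mathrm{Err}(\rho)=\sup_{P,\ q,\ \text{attack}}\mathbb E\,|\hat q-q(P)|.$$

When poisoning dominates the noise, $\mathrm{Err}(\rho)/\rho$ is a worst-case version of the efficiency in [4]. Define

$$\tau=\frac{\rho+\sqrt{K/n}}{\epsilon},\qquad B=\frac{n\rho^2}{K},\qquad b=\log(2+B),$$

$$\Phi(u)=\tau\Big(1+\frac{\log u}{b}\Big)^k,\qquad c^*=\min\Big\{c,\ 2+\frac{n\epsilon^2}{K}\Big\}.$$

**Theorem 1.** *The optimal errors are*

$$\inf_{\text{one-round}}\mathrm{Err}(\rho)\asymp\min\{1,\Phi(c)\},$$

$$\inf_{\text{interactive}}\mathrm{Err}(\rho)\asymp\min\Big\{1,\ \Phi(c^*)+\frac1\epsilon\sqrt{\frac{d\log c}{n}}\Big\}.$$

*In each class, a single protocol attains the bound for every $\rho$, and each user sends one bit.*

**Note.** The attacks below choose an exchangeable set of fake users. They can therefore be carried out by $\lfloor\rho n\rfloor$ injected accounts at random positions, with unused accounts imitating genuine users.

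## 5 Attacks

### 5.1 Strawman Method

The usual way to fool every estimator is to make two data distributions produce exactly the same reports. However, some instructions separate the two distributions so well that the fake users cannot cancel the difference. A union bound over all $n$ instructions leads to $\log n$ in place of $b$. This loses the whole interactive amplification, since $\log c^*\lesssim\log(2+n)$.

### 5.2 Main Idea

Our attacker cancels as much of each user's signal as it can afford. We choose the data so that the uncancelled part is smaller than the sampling noise.

**The hard targets.** For an integer $1\le w\le c/3$, define

$$\psi(u)=\frac1u\Big(1-\frac{|u|}{w+1}\Big)\quad\text{for }1\le|u|\le w,$$

and $\psi(u)=0$ otherwise. Let

$$\lambda=\sum_{u>0}\psi(u)=\sum_{u=2}^{w+1}\frac1u.$$

Thus $\lambda\ge1/2$ and $\lambda\asymp\log(w+1)$. A *target* is a pair $(S,t)$ with $|S|=k$ and $t\in\{w,\dots,2w-1\}^S$. Its query $q$ has ranges $[t_a+1,t_a+w+1)$, and its perturbation is

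$$v(x)=\prod_{a\in S}\frac{\psi(x_a-t_a)}{2\lambda}\prod_{a\notin S}\frac{\mathbb 1[x_a<3w]}{3w}.$$

The function $v$ is supported on $[3w]^d$ and satisfies

$$\sum_xv(x)=0,\qquad\sum_x|v(x)|=1,\qquad q(v)=2^{-k}.\tag{2}$$

It moves mass across a corner of the target at all scales at once. The next lemma shows that any bounded test is sensitive to this movement for very few targets. Write $\langle\phi,v\rangle=\sum_x\phi(x)v(x)$.

**Lemma 1.** *Let $p\ge2$ and $\mu=\min\{1,p/\lambda\}$. For every $\phi:[3w]^d\to[-1,1]$ and a uniformly random target,*

$$\mathbb E_{S,t}|\langle\phi,v\rangle|^p\le(2\mu)^{kp}/K.$$

**Cancelling the signal.** Suppose that the data come from $P'$ and the attacker wants to imitate $P$. The signal of user $i$ is

$$h_i(z)=\frac{W_i(z,P')}{W_i(z,P)}-1.$$

**Lemma 2.** *For every protocol and all $P,P'$,*

$$\mathrm{KL}(\mathsf H_P\|\mathsf H_{P'})\le3\sum_i\mathbb E_{\mathsf H_P}h_i^2.$$

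*Suppose further that each user is independently fake with probability $\eta\in(0,1/20]$, and otherwise holds a record from $P'$. The fake users have a strategy whose transcript law $\mathsf A$ satisfies, for every $p\ge2$,*

$$\mathrm{KL}(\mathsf H_P\|\mathsf A)\le2000\,(2/\eta)^{p-2}\sum_i\mathbb E_{\mathsf H_P}|h_i|^p.$$

We prove these lemmas in Appendices A and B, and combine them with $p=2b$.

Fix $\delta\in(0,1/20]$. We say that $(q,P,P')$ admits an *undetectable shift* of size $q(P)-q(P')$ if some attack on data from $P'$ produces a transcript within total variation distance $2\delta$ of $\mathsf H_P$. Any detector then flags the attack with probability at most its false alarm rate on $P$ plus $2\delta$.

### 5.3 Attacking One-Round Protocols

Take $w=\lfloor c/3\rfloor$, $P=|v|$, and $P'=P-\alpha v$.

**Theorem 2.** *There is an $\alpha\in(0,1]$, independent of the protocol, with the following property. In every one-round protocol, all but a $\delta$ fraction of the targets admit an undetectable shift of size $\gtrsim\min\{1,\Phi(c)\}$.*

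The proof is in Appendix C. The amplification in this bound decreases as $n$ grows. To benefit from this, the server must use many different instructions, as we prove in Appendix D.

**Theorem 3.** *If a one-round protocol hands out at most $G$ distinct randomizers in any execution, then for every $n$,*

$$\mathrm{Err}(\rho)\gtrsim\min\Big\{1,\ \frac\rho\epsilon\Big(1+\frac{\log c}{\log(2+G/K)}\Big)^k\Big\}.$$

**Practical Considerations.** A hash function chosen by the user is part of the report and does not increase $G$. As modeled in [4], HDG has $G\le d+\binom d2$. For $k\ge2$, every way of processing its reports therefore has error $\gtrsim\min\{1,(\rho/\epsilon)\log^kc\}$. Similarly, a one-dimensional, one-round tree with one randomizer per layer has error $\gtrsim\min\{1,\rho\log c/(\epsilon\log\log c)\}$. Both bounds hold however large $n$ is.

### 5.4 Attacking Interactive Protocols

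An interactive server could locate the peak of $|v|$ and direct its remaining questions there. We prevent this by imitating a distribution that does not depend on the target. Let $U$ be uniform on $[3w]^d$, and take

$$w=\max\big\{1,\min\{\lfloor c/3\rfloor,\lfloor\tau^{-1/k}\rfloor\}\big\},\qquad P=U,\qquad P'=U-\alpha v.$$

**Theorem 4.** *There is an $\alpha>0$ for which $P'$ is a distribution, such that every interactive protocol satisfies the following.*

1. *All but a $\delta$ fraction of the targets admit an undetectable shift of size $\gtrsim\min\{1,\Phi(c^*)\}$.*
2. *$\mathrm{Err}(0)\gtrsim\min\{1,\epsilon^{-1}\sqrt{d\log c/n}\}$.*

The proof is in Appendix C.

## 6 Defense

### 6.1 One-Round Defense

A tree with larger fanout has fewer layers. If the server also decides which comparison each user answers, a fake user's average influence depends only on the number of layers. Larger fanout increases the variance, so we run several fanouts and let the robust estimates constrain the precise ones.

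Let $L$ be the least power of two with $2^L>c$, so that $L\le2\log c$. For $s\in\{1,2,4,\dots,L\}$, write a number $u\le c$ as $L/s$ digits in base $2^s$, most significant first. Let $u_{(l)}$ be its $l$-th digit and $u_{(<l)}$ the preceding prefix. Put

$$\gamma=\frac{e^\epsilon-1}{e^\epsilon+1}\ge\frac\epsilon3,\qquad A_s=\Big(\frac{2L}{s}\Big)^k,\qquad\nu=\frac1\gamma\sqrt{\frac Kn}.$$

**Algorithm.**

1. *Assign.* Independently for each user $i$, draw a digit length $s_i=s$ with probability $\pi_s\propto1/s$, and a uniform $k$-set $S_i$. For each $a\in S_i$, independently draw a uniform level $l\le L/s$, a uniform digit $j\in[2^s]$, and a hash $\sigma(u)=(-1)^{\langle r,u\rangle}$. Here $r\in\{0,1\}^L$ is uniform and prefixes are padded with zeros. These choices define
$$f_{i,a}(u)=\sigma(u_{(<l)})\,\mathbb 1[u_{(l)}<j],\qquad g_{i,a}(u)=\frac{L2^s}{s}\,\sigma(u_{(<l)})\,\mathbb 1[u_{(l)}=j].$$

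2. *Report.* A user with record $x$ sends $y_i\in\{-1,1\}$ with mean $\gamma\prod_{a\in S_i}f_{i,a}(x_a)$.

3. *Estimate.* For a query with ranges $[u_a,u'_a)$, $a\in S$, compute for every $s$
$$Y_{i,s}=\mathbb 1[s_i=s,\,S_i=S]\,\frac K{\pi_s}\prod_{a\in S}\big(g_{i,a}(u'_a)-g_{i,a}(u_a)\big),\qquad\hat q_s=\frac1{n\gamma}\sum_iY_{i,s}y_i.$$

4. *Clip.* Start from $\hat q_1$. For $s=2,4,\dots,L$ in order, move the current value to the nearest point of $[\hat q_s-r_s,\hat q_s+r_s]$, where $r_s=A_s4^{sk}\nu$. Clip the result to $[0,1]$.

Each report has probability between $(1-\gamma)/2$ and $(1+\gamma)/2$. The protocol is thus $\epsilon$-LDP even if the server chooses the instructions maliciously.

**Theorem 5.** *This protocol has $\mathrm{Err}(\rho)\lesssim\min\{1,\Phi(c)\}$ for every $\rho$.*

The proof is in Appendix E.

### 6.2 Consistent Responses

Norm-Sub is used to obtain nonnegative frequencies that sum to one. The following linear program achieves this with a robustness guarantee.

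For a failure probability $\beta\in(0,1)$, put $\Lambda=\ln(3LKc^{2k}/\beta)$. Let $\bar q_s$ be $\hat q_s$ clipped to $[0,1]$. Minimize $\hat\rho\ge0$ over distributions $\hat P$ on $[c]^d$, subject to

$$|q(\hat P)-\bar q_s|\le\frac{A_s}\gamma\Big(4\hat\rho+7\cdot2^{sk}\sqrt{K\Lambda/n}\Big)\quad\text{for all }q,s.\tag{3}$$

**Theorem 6.** *Under any attack, with probability at least $1-\beta$, the error $\max_q|q(\hat P)-q(P)|$ satisfies the bound of Theorem 5 with $n/\Lambda$ in place of $n$. If $B\ge\Lambda^2$, this is the optimal order $\min\{1,\Phi(c)\}$.*

The proof is in Appendix F. The program has $c^d+1$ variables, so it is intended for small $d$.

### 6.3 Interactive Defense

The server first learns a coarse grid, and then runs the one-round defense on it. Put $T=\lfloor n/(2d)\rfloor$ and $J=\lceil\epsilon\sqrt{n/K}\rceil+1$. If $T<4\ln c$, the server answers $0$ to every query. Otherwise it sets $\theta=\sqrt{\ln c/T}$ and proceeds as follows.

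**Algorithm.** Randomly permute the users and reserve $T$ of them for each attribute. For one attribute, start with the uniform distribution $\omega$ on $[c]$, and repeat these steps with each reserved user.

1. Mark the points $\min\{u:\omega([0,u])\ge j/J\}$ for $j=1,\dots,J$. Call each maximal unmarked interval a *gap*. Every gap has $\omega$-mass at most $1/J$. The marked points and gaps partition $[c]$ into at most $2J$ cells.
2. Give each gap an independent uniform sign. Let $f$ equal that sign on the gap, and $0$ on marked points.
3. The user, whose attribute value is $x$, sends $y\in\{-1,1\}$ with mean $\gamma f(x)$.
4. Multiply each $\omega(u)$ by $1+\theta yf(u)$, and normalize.

For each attribute, keep the partition from a uniformly random step. Run Section 6.1 on the remaining users' cell indices. To answer a query, round each endpoint below $c$ down to the left end of its cell. An empty rounded query has response $0$.

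**Theorem 7.** *This protocol is $\epsilon$-LDP, and for every $\rho$,*

$$\mathrm{Err}(\rho)\lesssim\min\Big\{1,\ \Phi(c^*)+\epsilon^{-1}\sqrt{d\log c/n}\Big\}.$$

The proof is in Appendix G.

## 7 Result

**Proof of Theorem 1.** Suppose that two transcript laws have total variation distance $\xi$ and that their true answers differ by $\Delta$. Summing the triangle inequality over the common mass of the two laws shows that the expected errors add to at least $(1-\xi)\Delta$. Theorems 2 and 4 with $\delta=1/20$ therefore give the lower bounds. Theorems 5 and 7 give the upper bounds. ∎

**Impact of $\rho$.** Up to $\sqrt{nK}$ fake users change the optimal error by only a constant factor. Beyond that point, and until the error becomes constant, the optimal one-round efficiency is

$$\asymp\frac1\epsilon\Big(1+\frac{\log c}{\log(2+n\rho^2/K)}\Big)^k.$$

It decreases as $\rho$ grows, a trend also seen in the experiments of [4].

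**Impact of User Count.** For a single bit, the poisoning term $\rho/\epsilon$ does not depend on $n$. For ranges, more users improve robustness even when the fake *fraction* stays fixed. For small $\rho/\epsilon$, one round achieves error $O(\rho/\epsilon)$ only if $2+n\rho^2/K\ge c^{\Omega(1)}$.

**Impact of Interaction.** If $n\ge K/\rho^3+d\log c/\rho^2$, then $\log c^*\le3b$, and the interactive error is $O(\rho/\epsilon)$. Range queries are then as robust as a single bit.

**Impact of Post-Processing.** Norm-Sub can strengthen attacks on particular protocols [4]. By Theorem 2, removing it cannot in general eliminate amplification. By Theorem 6, consistency itself need cost only a constant factor once $B\ge\Lambda^2$.

## 8 Conclusion

We determined the optimal error of LDP range queries against fake users, in one round and with arbitrary interaction. One collection of reports can be optimal at every poisoning level, including zero.

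The results assume $\epsilon\le1$ and fake accounts fixed before the instructions are drawn. We have not optimized the constants or evaluated the protocols experimentally. The sharp dependence on $k$, on large $\epsilon$, and on the number of rounds remains open.

## Ethics Considerations

This work is mathematical and involved no deployed system or personal data. Its attacks establish limits that the accompanying defenses attain.

## References

[1] G. Cormode, T. Kulkarni, D. Srivastava. Answering range queries under local differential privacy. *PVLDB*, 2019.

[2] L. Du et al. AHEAD: Adaptive hierarchical decomposition for range query under local differential privacy. *CCS*, 2021.

[3] J. Yang, T. Wang, N. Li, X. Cheng, S. Su. Answering multi-dimensional range queries under local differential privacy. *PVLDB*, 2020.

[4] T.-W. Liao et al. Data poisoning attacks to locally differentially private range query protocols. arXiv:2503.03454, 2025.

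[5] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

[6] Y. Liu, X. Chang, Q. Hu. Sharp critical rates for locally private distribution estimation. arXiv:2611.01289, 2026.

[7] A. Aamand et al. Lightweight protocols for distributed private quantile estimation. arXiv:2502.02990, 2025.

[8] X. Cao, J. Jia, N. Z. Gong. Data poisoning attacks to local differential privacy protocols. *USENIX Security*, 2021.

[9] A. Cheu, A. Smith, J. Ullman. Manipulation attacks in local differential privacy. *IEEE S&P*, 2021.

[10] X. Li et al. Data poisoning attacks and defenses to local differential privacy protocols: A survey. arXiv:2612.02541, 2026.

[11] X. Li, Z. Li, N. Li, W. Sun. On the robustness of LDP protocols for numerical attributes under data poisoning attacks. arXiv:2403.19510, 2024.

[12] S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.

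[13] P. J. Huber. A robust version of the probability ratio test. *Ann. Math. Statist.*, 1965.

[14] R. F. Gundy. A decomposition for $L^1$-bounded martingales. *Ann. Math. Statist.*, 1968.

[15] M. Pătraşcu, E. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM J. Comput.*, 2006.

[16] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1991.

[17] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

[18] P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. *JCSS*, 1998.

[19] R. Bañuelos, M. Kwaśnicki. On the $\ell^p$-norm of the discrete Hilbert transform. *Duke Math. J.*, 2019.

## Appendix A: Proof of Lemma 1

Define $\Psi f(t)=\sum_u\psi(u-t)f(u)/(2\lambda)$. Its kernel has absolute sum $1$, so its norm on $\ell^p(\mathbb Z)$ is at most $1$.

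The Fejér kernel $F$ is a probability density on $[0,1]$ satisfying

$$\Big(1-\frac{|u|}{w+1}\Big)_+=\int_0^1e^{2\pi\mathrm iu\theta}F(\theta)\,d\theta.$$

Convolution with $\psi$ is therefore an average of copies of the operator in Section 3.3, each conjugated by an isometric modulation. Its norm is at most $2p$. Since $\psi$ is odd, we get $\|\Psi\|\le\mu$. Applying this one coordinate at a time gives $\|\Psi^{\otimes k}\|\le\mu^k$ on $\ell^p(\mathbb Z^k)$.

Let $E_a$ average coordinate $a$ over $[3w]$, and put

$$\phi_S=\prod_{a\in S}(I-E_a)\prod_{a\notin S}E_a\,\phi.$$

These are mutually orthogonal projections of $\phi$ under the uniform distribution $U$ on $[3w]^d$. Hence $\sum_S\mathbb E_U\phi_S^2\le1$. Also $|\phi_S|\le2^k$.

View $\phi_S$ as a function on $\mathbb Z^S$ that vanishes outside $[3w]^S$. The function $v$ sums to zero in each coordinate of $S$ and is uniform in the others, so $\langle\phi,v\rangle=\Psi^{\otimes k}\phi_S(t)$. There are $w^k$ values of $t$, which gives

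$$\mathbb E_t|\langle\phi,v\rangle|^p\le3^k\mu^{kp}\,\mathbb E_U|\phi_S|^p\le3^k\mu^{kp}2^{k(p-2)}\,\mathbb E_U\phi_S^2\le(2\mu)^{kp}\,\mathbb E_U\phi_S^2.$$

Averaging over the $K$ sets $S$ proves the lemma. ∎

## Appendix B: Proof of Lemma 2

We first show how to truncate a signal that is revealed over several steps.

**Lemma 3.** *Let $h_0=0,h_1,\dots,h_T$ be a martingale on a finite probability space, and let $\eta>0$. There is a martingale $m$ with $m_0=0$ and $|m_j|\le\eta$ such that, for all $p\ge2$,*

$$\mathbb E(h_T-m_T)^2\le612\,(2/\eta)^{p-2}\,\mathbb E|h_T|^p.$$

*Whenever the past forces $h_j=h_{j-1}$, we also have $m_j=m_{j-1}$.*

*Proof.* Let $D_j=h_j-h_{j-1}$ and $h^*=\max_j|h_j|$. Let $\sigma$ be the first $j$ with $|h_j|>\eta/2$, or $\infty$ if there is none. Write $\mathbb E_{j-1}$ for expectation given the first $j-1$ steps, and set

$$\xi_j=\mathbb E_{j-1}[D_j\mathbb 1_{\sigma>j}]=-\mathbb E_{j-1}[D_j\mathbb 1_{\sigma=j}],\qquad V_j=\sum_{u\le j}|\xi_u|,$$

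$$m_j=\sum_{u\le j}(D_u\mathbb 1_{\sigma>u}-\xi_u)\,\mathbb 1[V_u\le\eta/2].$$

The process $V$ is predictable, so $m$ is a martingale. It also has the last property in the statement. Since $V$ is nondecreasing, the indicator selects an initial segment of the sum. On that segment, the terms $D_u\mathbb 1_{\sigma>u}$ and the terms $\xi_u$ each have a sum of absolute value at most $\eta/2$. Thus $|m_j|\le\eta$.

Let $X=\sum_j|D_j|\mathbb 1_{\sigma=j}\le2h^*\mathbb 1_{\sigma\le T}$, and let $\Theta=\mathbb E[(h^*)^2\mathbb 1_{\sigma\le T}]$. By predictability,

$$\mathbb EV_T^2\le2\sum_j\mathbb E[V_j|\xi_j|]\le2\sum_j\mathbb E[V_j|D_j|\mathbb 1_{\sigma=j}]\le2\,\mathbb E[V_TX].$$

Cauchy–Schwarz gives $\mathbb EV_T^2\le4\,\mathbb EX^2\le16\Theta$. Now consider three cases.

1. If $\sigma=\infty$ and $V_T\le\eta/2$, then $|h_T-m_T|=|\sum_j\xi_j|\le V_T$.
2. If $\sigma=\infty$ and $V_T>\eta/2$, then $|h_T-m_T|\le3\eta/2\le3V_T$.
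3. If $\sigma\le T$, then $|h_T-m_T|\le h^*+\eta\le3h^*$.

It follows that $\mathbb E(h_T-m_T)^2\le9\,\mathbb EV_T^2+9\Theta\le153\Theta$. Finally, Doob's inequality and $(p/(p-1))^p\le4$ give

$$\Theta\le(2/\eta)^{p-2}\,\mathbb E(h^*)^p\le4(2/\eta)^{p-2}\,\mathbb E|h_T|^p.\qquad∎$$

**The strategy.** Pad all transcripts to the same length. By (1), when user $i$ is questioned after history $z$, its report $y$ has $\mathsf H_P$-probability $W_i(zy,P)/W_i(z,P)$. By LDP, the set of possible reports does not depend on the record. Hence $h_i$, evaluated along partial transcripts, is a martingale under $\mathsf H_P$. It starts at zero and moves only at user $i$'s reports.

Let $m_i$ be its truncation from Lemma 3. Then

$$\Gamma_i=1-\frac{1-\eta}{\eta}\,m_i$$

is a positive martingale starting at $1$. A fake user $i$ reports $y$ with probability

$$\frac{W_i(zy,P)}{W_i(z,P)}\cdot\frac{\Gamma_i(zy)}{\Gamma_i(z)}.$$

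These probabilities sum to one by the martingale property. Since $\Gamma_i$ moves only at user $i$'s reports, their product along a transcript is $W_i(z,P)\Gamma_i(z)$.

**The divergence.** Averaging over which users are fake gives

$$\frac{\mathsf A(z)}{\mathsf H_P(z)}=\prod_i\big[(1-\eta)(1+h_i)+\eta\Gamma_i\big]=\prod_i(1+r_i),\qquad r_i=(1-\eta)(h_i-m_i).$$

Each $r_i$ has mean zero under $\mathsf H_P$, and $1+r_i\ge(1-\eta)e^{-\epsilon}\ge1/3$. The inequality $-\ln(1+r)\le-r+r^2/(1+r)$ therefore yields

$$\mathrm{KL}(\mathsf H_P\|\mathsf A)\le3\sum_i\mathbb E r_i^2.$$

Lemma 3 now proves the second claim. The first follows from the same calculation with $r_i=h_i$. ∎

## Appendix C: Proofs of Theorems 2 and 4

Choose $\kappa=\kappa(k,\delta)>0$ so that $\kappa'=2\cdot6^{k+1}\kappa$ satisfies $1000\kappa'^2\le\delta^3$. In particular, $\kappa'\le\delta/4$ and $\kappa\le6^{-k}$. Set

$$\alpha=\kappa\min\{1,\ \tau(1+\lambda/b)^k\}.$$

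**The distributions are valid.** For Theorem 2, this follows from (2) and $\alpha\le1$. For Theorem 4, we have $|v|/U\le(3w/(2\lambda))^k$. If $w=1$, then $\alpha|v|/U\le3^k\kappa\le1$. If $w>1$, then $\tau w^k\le1$ and $1+\lambda/b\le3\lambda$, so $\alpha|v|/U\le(9/2)^k\kappa\le1$.

**The shift is large.** By (2), the shift is $2^{-k}\alpha$. In Theorem 2, $\lambda\asymp\log c$, as required. In Theorem 4,

$$\lambda\gtrsim\min\{\log c,\ \log(2+\tau^{-2})\}.$$

Since $n\epsilon^2/K=(1+\sqrt B)^2/\tau^2$, we also have

$$\log(2+n\epsilon^2/K)\le\log(2+\tau^{-2})+2b.$$

Together these give $1+\lambda/b\gtrsim1+\log c^*/b$.

**The signals have small moments.** We claim that in both settings, for every $p\ge2$,

$$\mathbb E_{S,t}\,\mathbb E_{\mathsf H_P}|h_i|^p\le\zeta^p/K,\qquad\zeta=6\alpha\epsilon(2\mu)^k.\tag{4}$$

Let $\phi_z(x)=W_i(z,x)/W_i(z,U)-1$. By LDP, $|\phi_z|\le e^\epsilon-1\le2\epsilon$. Moreover,

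$$h_i=-\alpha\langle\phi_z,v\rangle\,\frac{W_i(z,U)}{W_i(z,P)}.$$

If $P=U$, the law of $z$ does not depend on the target. We fix $z$ and apply Lemma 1 to $\phi_z/(2\epsilon)$, which gives (4).

In the one-round setting, $h_i$ depends only on user $i$'s instruction and report. The law of this pair under $\mathsf H_P$ has density $W_i(z,P)/W_i(z,U)$ relative to its law under $\mathsf H_U$. Therefore

$$\mathbb E_{\mathsf H_P}|h_i|^p\le e^{p-1}\,\mathbb E_{\mathsf H_U}|\alpha\langle\phi_z,v\rangle|^p.$$

Lemma 1 and $2e\le6$ again give (4).

For $2\le p\le2b$, we have $\mu(1+\lambda/b)\le1+p/b\le3$. Hence

$$\zeta\le6^{k+1}\kappa\tau\epsilon\le\kappa'\max\{\rho,\sqrt{K/n}\}.\tag{5}$$

**The shift is undetectable.** If $B<1$, use no fake users and take $p=2$. By Lemma 2, (4), and (5), the divergence averaged over targets is at most $3(n/K)\zeta^2\le3\kappa'^2$.

If $B\ge1$, use the strategy of Lemma 2 with $\eta=\delta\rho$ and $p=2b$. Then $\zeta\le\kappa'\rho$ and $2\zeta/\eta\le1/2$. The average divergence is at most

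$$2000\,\frac nK\,\zeta^2\Big(\frac{2\zeta}\eta\Big)^{p-2}\le8000\,\kappa'^2\frac B{(2+B)^2}\le1000\,\kappa'^2.$$

In both cases the average is at most $\delta^3$. By the Markov and Pinsker inequalities, the total variation distance is at most $\delta$ for all but a $\delta$ fraction of targets.

To respect the budget, the attacker does nothing if more than $\rho n$ users are selected as fake. By Markov's inequality this has probability at most $\delta$, so the final distance is at most $2\delta$. This proves Theorem 2 and part 1 of Theorem 4.

**Part 2 of Theorem 4.** Let $D=d\lfloor\log c\rfloor$. Draw a uniform record $X\in[2^{\lfloor\log c\rfloor}]^d$. List its bits $X_1,\dots,X_D$ attribute by attribute, most significant first. Let $P_0$ be the point mass at the zero record. Let $P_X$ put mass $1-\alpha_0$ there and mass $\alpha_0$ on $X$, where

$$\alpha_0=\min\Big\{1,\ \frac{\sqrt{D/n}}{20\epsilon}\Big\}.$$

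For $P=P_X$ and $P'=P_0$, LDP gives $|h_i|\le2\alpha_0\epsilon$. By Lemma 2, the transcript $z\sim\mathsf H_{P_X}$ satisfies

$$I(X;z)\le\mathbb E_X\mathrm{KL}(\mathsf H_{P_X}\|\mathsf H_{P_0})\le12n\alpha_0^2\epsilon^2\le0.03D.$$

By the chain rule, some $j$ has $I(X_j;z\mid X_{<j})\le0.03$ nats. Fano's inequality implies that every guess of $X_j$ from $(z,X_{<j})$ fails with probability at least $1/4$.

In the attribute containing bit $j$, consider the values whose leading bits are the earlier bits of $X$ in that attribute, followed by a $1$. They form a range that excludes zero and is determined by $X_{<j}$. Complete it to a query using $k-1$ full ranges. This query has value $\alpha_0X_j$, so comparing the response with $\alpha_0/2$ gives a guess of $X_j$. The expected error is therefore at least $\alpha_0/8$ for some $X$. ∎

## Appendix D: Proof of Theorem 3

Assume $\rho>0$, and use the distributions of Theorem 2. Take $\delta=1/20$, $\eta=\delta\rho$, $b'=\log(2+G/K)$, $p=2b'$, and

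$$\alpha=\kappa\min\{1,\ (\rho/\epsilon)(1+\lambda/b')^k\}.$$

The calculation in (5) gives $\zeta\le\kappa'\rho\le\eta/4$.

For a randomizer $R$, let $R(P)$ be its report distribution on data from $P$. Let $\xi_R$ be the total variation distance between $R(P)$ and $R(P')$. This distance is half the expected absolute signal. Applying (4) to the single randomizer $R$, Jensen's and Markov's inequalities give

$$\Pr_{S,t}[\xi_R>\eta]\le4^{-p}/K.$$

A union bound over $G$ randomizers gives probability at most $(G/K)(2+G/K)^{-4}\le1/32$. Hence there is a target for which, with probability at least $31/32$ over the server's coins, every assigned randomizer has $\xi_R\le\eta$.

For such a randomizer, the measure $(1-\eta)\max\{R(P),R(P')\}$ has mass $(1-\eta)(1+\xi_R)\le1$. Choose a distribution $Q_R$ that dominates it. Make each user fake independently with probability $\eta$. On data from $P$, a fake user draws its report from

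$$\big(Q_R-(1-\eta)R(P)\big)/\eta.$$

On data from $P'$, it uses the same formula with $R(P')$. Fake users imitate genuine users when $\xi_R>\eta$.

When all assigned randomizers have $\xi_R\le\eta$, the reports are independent with laws $Q_R$ in both cases. After enforcing the budget as in Appendix C, the two transcript laws have distance at most $1/32+2\delta<1/2$. Their true answers differ by $2^{-k}\alpha$, so one of the expected errors is at least $2^{-k}\alpha/4$. ∎

## Appendix E: Proof of Theorem 5

Condition on $s_i=s$. For prefixes $u,u'$ of equal length, $\mathbb E[\sigma(u)\sigma(u')]=\mathbb 1[u=u']$. Thus, for any value $x$ and endpoint $u$,

$$\mathbb E[g_{i,a}(u)f_{i,a}(x)]=\sum_l\mathbb 1[x_{(<l)}=u_{(<l)},\ x_{(l)}<u_{(l)}]=\mathbb 1[x<u].$$

Also $\mathbb E|g_{i,a}(u)|=L/s$. By independence across attributes, $\hat q_s$ is unbiased when all users are genuine. Since $1/\pi_s\le2s\le2^s$, we have, without conditioning,

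$$\mathbb E|Y_{i,s}|\le A_s,\qquad|Y_{i,s}|\le A_sK4^{sk},\qquad\mathbb EY_{i,s}^2\le A_s^2K4^{sk}.\tag{6}$$

Give each fake user an imaginary record from $P$ and an imaginary honest report. Write $\hat q_s-q(P)=Z_s+Z'_s$, where $Z_s$ is the error computed with those reports. The fake set $F$ is independent of the instructions, so

$$\mathbb EZ_s^2\le A_s^24^{sk}\nu^2,\qquad|Z'_s|\le\frac2{n\gamma}\sum_{i\in F}|Y_{i,s}|,\qquad\mathbb E|Z'_s|\le\frac{2\rho A_s}\gamma.$$

After stage $s$ of the clipping, the error is at most $|Z_s|+|Z'_s|+r_s$. Projection onto an interval increases the error by at most the distance from $q(P)$ to that interval. A later stage $s'$ therefore adds at most $(|Z_{s'}|-r_{s'})_++|Z'_{s'}|$.

The inequality $(|x|-r)_+\le x^2/(4r)$ gives $\mathbb E(|Z_{s'}|-r_{s'})_+\le A_{s'}\nu/4$. Since $\sum_{s'>s}A_{s'}\le A_s$, we obtain, for every $s$,

$$\mathbb E|\hat q-q(P)|\le\frac{4A_s}\gamma\Big(\rho+4^{sk}\sqrt{K/n}\Big).\tag{7}$$

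It remains to show that

$$\min_s\frac{A_s}\gamma\Big(\rho+4^{sk}\sqrt{K/n}\Big)\lesssim\Phi(c).\tag{8}$$

If $B<16^k$, take $s=1$ and use $b\le4k+1$. Otherwise take the largest available $s$ with $16^{sk}\le B$. The bracket is then at most $2\rho$. If $s=L$, we have $A_s=2^k$. If $s<L$, then $s>(\log B)/(8k)\ge b/(16k)$, so $A_s\lesssim(\log c/b)^k$. This proves (8) for every real $n>0$. The final clipping bounds the error by $1$. ∎

## Appendix F: Proof of Theorem 6

Condition on $F$, fix $q$ and $s$, and put $\chi=K4^{sk}\Lambda/n$. By (6) and Bernstein's inequality, with probability at least $1-3e^{-\Lambda}$,

$$|Z_s|\le\frac{A_s}\gamma\Big(\sqrt{2\chi}+\frac{4\chi}3\Big)$$

and

$$\frac1n\sum_{i\in F}|Y_{i,s}|\le A_s\Big(\rho+\sqrt{2\rho\chi}+\frac{2\chi}3\Big)\le2A_s(\rho+\chi).$$

If $\chi\le1$, these imply $|\bar q_s-q(P)|\le(A_s/\gamma)(4\rho+7\sqrt\chi)$. If $\chi>1$, that inequality holds because its right side exceeds $1$.

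There are at most $LKc^{2k}$ pairs $(q,s)$. Hence, with probability at least $1-\beta$, the pair $(P,\rho)$ is feasible for (3). In that event $\hat\rho\le\rho$, and

$$\max_q|q(\hat P)-q(P)|\le2\min_s\frac{A_s}\gamma\Big(4\rho+7\cdot2^{sk}\sqrt{K\Lambda/n}\Big).$$

Applying (8) with $n/\Lambda$ proves the first claim. If $B\ge\Lambda^2$, then $\sqrt{K\Lambda/n}\le\rho$ and $\log(2+B/\Lambda)\ge b/2$, which proves the second. ∎

## Appendix G: Proof of Theorem 7

Each user sends one bit whose mean lies in $[-\gamma,\gamma]$, so the protocol is $\epsilon$-LDP. If $T<4\ln c$, then $d\log c/n\gtrsim1$ and the bound is immediate. Assume otherwise, so that $\theta\le1/2$ and $T\ge n/(4d)$.

**The rounding error.** Fix an attribute with marginal $P_a$ and an endpoint $u\in[c]$. Let $\xi_i$ be the $P_a$-mass of the gap containing $u$ at step $i$, with $\xi_i=0$ if $u$ is marked. Define

$$X_i=y_i\big(f_i(u)-\langle\omega_i,f_i\rangle\big).$$

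Using $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$, the weight update gives

$$0\ge\ln\omega_{T+1}(u)\ge-\ln c+\theta\sum_iX_i-T\theta^2.$$

Thus $T^{-1}\sum_iX_i\le2\theta$ in every execution.

Condition on the fake set, the permutation, and the history before step $i$. If the user is genuine, its record is fresh. The signs are independent, so

$$\mathbb EX_i=\gamma\Big(\xi_i-\sum_{\text{gaps }I}\omega_i(I)P_a(I)\Big)\ge\gamma\Big(\xi_i-\frac1J\Big).$$

If the user is fake, then $X_i\ge-2\ge\gamma(\xi_i-1/J)-3$. Each position in the permutation is fake with probability at most $\rho$. Removing the conditioning gives

$$\frac1T\sum_i\mathbb E\xi_i\le\frac1J+\frac{2\theta+3\rho}\gamma\lesssim\tau+\frac1\epsilon\sqrt{\frac{d\log c}n}.\tag{9}$$

Rounding $u$ in the partition from step $i$ changes the query's value by at most $\xi_i$. The retained step is uniform, and a query has $2k$ endpoints. The expected rounding error is therefore at most $2k$ times the bound in (9).

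**The estimation error.** Condition on the fake set, the permutation, and the entire first phase. At least $n/2$ users remain, and their genuine records are still independent. Their fake fraction $\rho'$ is now fixed, and it satisfies $\mathbb E\rho'\le\rho$. The cell indices lie in a domain of size $c'=\min\{c,2J\}$, with $\log c'\lesssim\log c^*$.

Apply (7) to the rounded query. Its proof is valid for any fake fraction, and its right side is affine in $\rho'$. We may therefore take expectations first and then choose $s$ as in (8). The expected error is $\lesssim\Phi(c')\lesssim\Phi(c^*)$. Adding the rounding error completes the proof. ∎
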